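# Exact Bayesian Learning Beyond Ancestor Relations: A Dichotomy for Pattern Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming (DP) computes the exact posterior of an ancestor relation in a Bayesian network on $n$ nodes in time $2^{O(n)}$, although there are $2^{\Theta(n^2)}$ DAGs. Chen, Meng and Tian (2015) extended this to paths through a given intermediate node. We determine how far such extensions can go. We consider every feature whose value depends only on which labelled patterns occur in the DAG. We prove that such a feature has a DP over ancestral sets of size $2^{O(n)}$ if and only if it can be evaluated by a fixed number of finite-state passes along and against the edges. The result is unconditional, and it is the same for structure-modular and order-modular priors. We also reduce a single constraint problem to every feature on the hard side, which gives a conditional lower bound for arbitrary algorithms. As applications we classify network motifs and features defined by sets of walks.

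## 1 INTRODUCTION

Data rarely single out one directed acyclic graph (DAG), so a structural claim is best assessed by its posterior probability over all DAGs (Friedman and Koller, 2003). Many claims of scientific interest concern patterns. One may ask whether a protein influences another, whether the influence passes through a given mediator, whether two proteins have a common cause, or whether the network contains a feed-forward loop.

Exact algorithms for such questions have been found one feature at a time. Edges came first (Koivisto and Sood, 2004; Tian and He, 2009), then ancestor relations (Parviainen and Koivisto, 2011; Chen et al., 2015), then relations $s\rightsquigarrow p\rightsquigarrow t$ (Chen et al., 2015). These algorithms all run in single-exponential time. They leave open which other features can be treated in this way.

In this paper we answer that question for all features determined by the occurrence of patterns. The family of patterns may be infinite, and we do not assume that it is definable in any logic or even computable. The descendants of a node can be marked in one pass through the DAG, with one bit per node. We show that a pattern feature has a single-exponential DP exactly when finitely many such passes, each with finitely many states, determine its value (Theorem 1). Thus the mechanism behind ancestor relations accounts for every tractable case.

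## 2 PRELIMINARIES

Let $V$ be a set of $n$ variables. Under a structure-modular prior, a DAG $G$ and the data $D$ have joint probability $\prod_{v\in V}B_v(Pa_v^G)$. The score tables $B_v$ are the input. Their entries are arbitrary nonnegative rationals, and the indegree is unrestricted.

**Features.** Fix a finite set of node labels. A *homomorphism* is a map between labelled digraphs that preserves labels and edges. A pattern $M$ *occurs* in $G$ if it has a homomorphism to $G$. A *pattern feature* is a rational-valued function $f$ on labelled DAGs that depends only on which patterns occur. Equivalently, $f(G)=f(G')$ whenever $G$ and $G'$ have homomorphisms to each other.

A *query* assigns labels to the nodes of a set $U\subseteq V$. Several nodes may share a label. The other nodes are *blocked*: they belong to the network, but patterns may not use them. This expresses questions such as whether $s$ influences $t$ when certain variables are held fixed. The posterior mean of $f$ is $Z_f/Z_1$, where

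$$Z_f=\sum_G f(G[U])\prod_{v\in V}B_v(Pa_v^G).\tag{1}$$

In the *order-modular* version, each term is also multiplied by the number of topological orders of $G$.

**Sweeps.** Let $Q$ be a finite set of states. Initially the state of a node is its label. A *forward sweep* with rule $\delta:Q\times2^Q\to Q$ visits the nodes in topological order. It replaces the state $q$ of a node by $\delta(q,X)$, where $X$ is the set of new states of its parents. A *backward sweep* uses the reverse order and the children. We call $f$ a *sweep feature* if, for some fixed finite sequence of sweeps, $f(G)$ is determined by the set of states present at the end.

**Dynamic programs.** A *DP over ancestral sets*, or simply a DP, for a query is a finite family of entries $H_e$, each associated with a set $S_e\subseteq V$. An entry with $S_e=\emptyset$ is a constant. Every other entry is a sum of terms

$$H_{e'}\prod_{v\in S_e-S_{e'}}\ \sum_{P\subseteq S_e-\{v\}}c_{v,P}\,B_v(P),\qquad S_{e'}\subsetneq S_e.\tag{2}$$

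The real coefficients may be negative, may vary from term to term, and need not be efficiently computable. One entry with $S_e=V$ must equal $Z_f$ for all tables. The *size* of the DP is its number of terms.

We write $[\cdot]$ for a truth value. A *turn* of a path is an internal node at which both edges point in (a collider) or both point out.

## 3 PREVIOUS APPROACHES

Put $A_v(S)=\sum_{P\subseteq S}B_v(P)$. Tian and He (2009) compute $Z_1=H(V)$ from $H(\emptyset)=1$ and

$$H(S)=\sum_{\emptyset\ne W\subseteq S}(-1)^{|W|+1}H(S-W)\prod_{v\in W}A_v(S-W).\tag{3}$$

Keeping only the terms with $|W|=1$ gives the order-modular recurrence of Koivisto and Sood (2004). Parviainen and Koivisto (2011) and Chen et al. (2015) also index entries by descendant sets. All these recurrences have the form (2). Up to polynomial factors, Chen et al. need time $5^n$ for $s\rightsquigarrow t$ and $7^n$ for $s\rightsquigarrow p\rightsquigarrow t$. Pensar et al. (2020) lowered the first bound to $3^n$, and Koivisto and Röyskö (2020) evaluate (3) in $O(2.985^n)$ operations. Exact sampling (Talvitie et al., 2019) applies to general features but yields only estimates.

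The closest classification is that of Amarilli and Ceylan (2022), which builds on Dalvi and Suciu (2012). It separates polynomial time from #P-hardness for homomorphism-closed queries on graphs with independent edges. Reachability is already hard in that sense, so their boundary differs from ours.

We borrow several ideas. Gluing graphs, and refining an idempotent until it cannot split further, come from Freedman, Lovász and Schrijver (2007). Their theorem assumes a positivity condition that we do not have. The rank bound for DPs follows Nisan (1991). Bounding obstructions by linking two projections is due to Larose, Loten and Tardif (2007), and the connection between tree obstructions and consistency checking is due to Feder and Vardi (1998). We prove the versions that we need.

We do not use the Exponential Time Hypothesis, of which refutations have recently appeared (Claude, 2026; OpenAI, 2026).

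## 4 BAYESIAN LEARNING OF PATTERN FEATURES

We first give the algorithm. For the converse we attach a *width* to each pattern feature. We show that finite width yields sweeps, and that infinite width forces large DPs.

### 4.1 Algorithm

**Lemma 1** *Suppose that $r$ sweeps with state set $Q$ determine $f$, and let $q=(|Q|2^{|Q|})^r$. Then every query has a DP of size at most $(3q)^n$, and $Z_f$ can be computed with $(3q)^nn^{O(1)}$ arithmetic operations.*

*Proof.* Guess the state $h_i(v)$ of each $v\in U$ after each sweep $i$, and let $h_0(v)$ be its label. Let $X_i(v)$ be the set of values of $h_i$ on the parents or children of $v$ in $G[U]$, according to the direction of the sweep. Since $G$ is acyclic, exactly one guess satisfies all the equations $\delta_i(h_{i-1}(v),X_i(v))=h_i(v)$. That guess determines $f$.

For a fixed guess, Möbius inversion writes the indicator of each equation as a linear combination of the indicators $[X_i(v)\subseteq Y]$, $Y\subseteq Q$. Each of these merely forbids certain edges. Multiplying out and summing over the guesses expresses $f(G[U])$ as a linear combination of at most $q^n$ indicators, each forbidding a set of edges. For each one, discard the parent sets that use a forbidden edge and apply (3) or its order-modular version. □

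### 4.2 Scenarios

Fix a pattern feature $f$. A *frame* is a finite set $F$ of labelled nodes, each with a real *time*. Ties are allowed. A *test* is a labelled DAG containing $F$ whose other nodes, called *private*, can be given times so that time strictly increases along every edge. The *product* of tests is their union, with private nodes kept disjoint. It is again a test. When a frame is enlarged, the new nodes are isolated in the old tests.

A *scenario* $\sigma$ consists of a frame, a finite list $\mathcal T$ of tests declared true, and a finite list $\mathcal N$ of tests declared false. For $\mathcal X\subseteq\mathcal N$, let $\Pi_{\mathcal X}$ be the product of the tests in $\mathcal T$ and $\mathcal X$. The empty product is $F$ with no edges. For a test $\varphi$, define

$$\mu(\sigma;\varphi)=\sum_{\mathcal X\subseteq\mathcal N}(-1)^{|\mathcal X|}f(\varphi\,\Pi_{\mathcal X}).\tag{4}$$

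The same sum without $\varphi$ is the *weight* $\mu(\sigma)$. A scenario is *live* if its weight is nonzero. An *extension* of a scenario may add frame nodes and declarations.

Repeating a factor in a product does not change $f$, because one copy folds onto the other. Together with (4), this gives four rules.

**(R1)** The weights obtained by declaring a test true and by declaring it false add up to $\mu(\sigma)$. Hence a live scenario has a live extension, with the same frame, that decides any given finite set of tests.

**(R2)** If $\psi$ has a homomorphism fixing $F$ to a product of true tests, then $\psi$ is not false in a live scenario. Otherwise the terms with and without $\psi$ would cancel.

**(R3)** If $\sigma$ gives each of $\varphi_1,\dots,\varphi_m$ one truth value, then $\mu(\sigma;\varphi_1\cdots\varphi_m)=\mu(\sigma)\prod_i[\varphi_i]$. A true factor is a repetition, and a false factor causes cancellation.

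**(R4)** A true test can be *opened* without changing the weight. We add a copy of its private nodes to the frame, at any admissible times, and declare each edge of the resulting copy of the test true.

Here an edge between frame nodes is regarded as a test. A scenario is *complete* if it decides every edge from an earlier to a later frame node. The *neighbours* of a frame node are the nodes joined to it by true edges. The *width* of $f$ is the supremum, over complete live scenarios, of the number of distinct neighbourhoods among frame nodes with a common time and label.

### 4.3 Finite Width Gives Finite Templates

A *template* is a finite labelled digraph $K$, possibly with loops and cycles, with integer node weights $\omega$. We call $K$ *exact* if, for every DAG $G$ and every map $g$ from a set $R$ of its nodes to $K$,

$$\sum_{h}\ \prod_{v\notin R}\omega(h(v))=[\text{some such }h\text{ exists}],\tag{5}$$

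where $h$ ranges over the homomorphisms $G\to K$ extending $g$. We write $[G\to K]$ for the indicator that a homomorphism exists.

**Lemma 2** *If $f$ has finite width, then it is a finite linear combination of functions $[G\to K]$ with $K$ exact.*

*Proof.* Let $w$ be the width and fix $n\ge3$. Over the empty frame, every DAG is a test. Consider the scenarios over this frame that decide precisely the DAGs with at most $n$ nodes, taken up to isomorphism. For each such DAG, (R1) gives

$$f(G)=\sum_{\sigma\text{ live}}\mu(\sigma)\,[G\text{ is true in }\sigma].\tag{6}$$

We construct a template for each live $\sigma$.

Take a large integer $p$. A *slot* is a time in $\{1,\dots,p\}$ together with a label. Among the complete live extensions of $\sigma$, choose $\tau$ to maximize the sum, over slots, of the number of distinct neighbourhoods in the slot. Choose one *representative* node for each of these neighbourhoods. Representatives of a slot keep distinct neighbourhoods in live extensions, so maximality implies:

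(∗) In every complete live extension of $\tau$, each node in a slot has the same neighbourhood as exactly one representative of that slot.

For a slot $s$ and a set $P$ of frame nodes at other times, let $\langle P\rangle_s$ be the test with one private node in slot $s$, joined to $P$ by edges directed by time. Without enlarging its frame, let $\tau$ decide these tests and the finitely many tests $G_g$ defined below. Put

$$\omega_s(P)=\sum_{P'\supseteq P}(-1)^{|P'-P|}\,[\langle P'\rangle_s].$$

Add frame nodes $v_1,\dots,v_j$ in slots $s_1,\dots,s_j$. Decide their edges to the old frame so that $v_i$ has neighbour set $P_i$ there. By (4) and (R3), the resulting weight is $\mu(\tau)\prod_i\omega_{s_i}(P_i)$.

For $j=1$, (∗) shows that $\omega_s(P)=0$ unless $P$ is the neighbourhood of a representative $a$. In that case write $\omega(a)=\omega_s(P)$. For general $j$, let $P_i$ be the neighbourhood of $a_i$. In a live completion, $v_i$ and $a_i$ have the same neighbours, so $v_i\to v_{i'}$ is true exactly when $a_i\to a_{i'}$ is. Thus one completion carries the entire weight.

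Now let $G$ have at most $n$ nodes, with distinct times in $\{1,\dots,p\}$ that increase along edges. Let $g$ send a set $R$ of its nodes to representatives of their slots. Identifying each $v\in R$ with $g(v)$ gives a test $G_g$. Compute $\mu(\tau;G_g)$ by moving the private nodes into the frame and summing over completions. After division by $\mu(\tau)$, we get

$$[G_g]=\sum_h\prod_{v\notin R}\omega(h(v)).\tag{7}$$

Here $h$ extends $g$, sends nodes to representatives of their slots, and sends edges to true edges. If some such $h$ exists, then $[G_g]=1$ by (R2).

At most $w$ values of $\omega_s$ are nonzero, and $\sum_{P'\supseteq P}\omega_s(P')\in\{0,1\}$. Considering these values in order of decreasing $|P|$ gives $|\omega(a)|\le2^w$.

Number the representatives at each time. Colour each pair of times by the two lists of labels and weights and by the true edges between the lists. The number of colours is bounded independently of $p$. For $p$ large, Ramsey's theorem gives $n$ times all of whose pairs have one colour. Let $K$ have the common list as its nodes, with $i\to j$ when representative $i$ at an earlier time has a true edge to representative $j$ at a later time. By (7), on DAGs with at most $n$ nodes, $K$ satisfies (5), and $G$ is true in $\sigma$ exactly when $G\to K$.

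These templates come from a finite list independent of $n$. Once $n$ is large, every member that satisfies (5) up to $n$ nodes is exact. Consider the coefficient vectors that express $f$, on DAGs with at most $n$ nodes, through the exact members of the list. By (6), they form a decreasing sequence of nonempty affine spaces of finite dimension. The sequence stabilizes, and any vector in its limit works for all DAGs. □

### 4.4 From Templates to Sweeps

Let $J$ be a DAG with two disjoint lists of nodes, $R$ and $R'$, carrying the same sequence of labels. Form a *chain* of $k$ copies by identifying $R'$ in each copy with $R$ in the next. Also identifying the two end lists gives a *ring*. Let $E_k(g,g')=1$ if some homomorphism from the chain to $K$ has values $g$ and $g'$ on the end lists, and let it be $0$ otherwise.

**Lemma 3** *Suppose that $K$ is exact and that all rings with $k\ge3$ copies are acyclic. Then for all large $k$, $E_k(g,g')=E_k(h,h')=1$ implies $E_k(g,h')=1$.*

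*Proof.* Let $\Omega$ be the diagonal matrix with entries $\prod_{v\in R}\omega(g(v))$. Exactness gives $E_k=E_1(\Omega E_1)^{k-1}$. Applied to rings, it gives $\operatorname{tr}\big((\Omega E_1)^k\big)\in\{0,1\}$.

Let $\lambda_1,\dots,\lambda_d$ be the nonzero eigenvalues of the integer matrix $\Omega E_1$, with multiplicity. Their product is a nonzero integer. By simultaneous approximation of their arguments, there is $k\ge3$ with $\operatorname{Re}\lambda_i^k\ge\frac23|\lambda_i|^k$ for all $i$. The inequality of arithmetic and geometric means then gives $1\ge\frac23d$, so $d\le1$. Hence $E_k$ has rank at most one for all large $k$. □

**Lemma 4** *If $K$ is exact, then $[G\to K]$ is a sweep feature.*

*Proof.* Call a DAG an *obstruction* if it has no homomorphism to $K$. Call it *minimal* if no proper induced subgraph is an obstruction. Distances, girth and trees refer to the skeleton.

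*Step 1: Every obstruction $G$ has a minimal obstruction that is a tree occurring in it.*

Let $G$ have $d$ nodes. Define a DAG $W$ whose nodes are the triples $(a,b,i)$, where $a,b\in K$ have the same label and $1\le i\le d$. The triple inherits this label. Put $(a,b,i)\to(a',b',i')$ when $a\to a'$, $b\to b'$ and $i<i'$.

Let $J$ be $W\times\{0,1\}$, with $(x,j)\to(y,j')$ for all $j,j'$ whenever $x\to y$. Its two lists are the two copies of $W$. Each of the two projections $g:W\to K$ satisfies $E_k(g,g)=1$. By Lemma 3, there are maps $g_0,\dots,g_k:W\to K$, beginning with the first projection and ending with the second, such that

$$x\to y\ \text{ and }\ |j-j'|\le1\quad\Longrightarrow\quad g_j(x)\to g_{j'}(y).$$

Let $T$ be a minimal obstruction occurring in $G$. It is connected, and it has a level function $\ell:T\to\{1,\dots,d\}$ that increases along edges. We claim that its diameter is at most $k+1$. Otherwise take nodes $x,y$ at distance at least $k+2$, and homomorphisms $\alpha:T-y\to K$ and $\beta:T-x\to K$. Send a node $v$ at distance $j$ from $x$ to

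$$\begin{cases}\alpha(v)&j\le1,\\ g_{j-1}(\alpha(v),\beta(v),\ell(v))&1\le j\le k+1,\\ \beta(v)&j\ge k+1.\end{cases}$$

The cases agree where they overlap, and each edge lies within one case. This is a homomorphism $T\to K$, a contradiction.

A *2-lift* replaces each node by two copies and each edge by one of the two matchings between the copies. Every 2-lift of an obstruction is an obstruction. Indeed, exchanging the copies is a weight-preserving involution on its homomorphisms to $K$, and a fixed point would give a homomorphism of the original DAG. The total weight is therefore even, and (5) shows that no homomorphism exists.

Iterated 2-lifts reach arbitrarily large girth, by a standard averaging argument. If there are $c>0$ shortest cycles, a random 2-lift has no shorter cycle and on average $c$ cycles of that length. The trivial lift has $2c$, so some lift has fewer than $c$.

Take an iterated lift of $G$ with girth above $2k+3$, and a minimal obstruction inside it. This obstruction has diameter at most $k+1$, so it is a tree.

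*Step 2: There is a bound $r$ on the number of turns of any path in a minimal obstruction $T$ that is a tree.*

Let $v_1,\dots,v_m$ be the colliders along a path. Let $T_i$ be the component containing $v_i$ after the next edge of the path is deleted. For $i<j$, let $T_{ij}$ be induced by $(T_j-T_i)\cup\{v_i\}$. Let $R_{ij}$ be the set of pairs $(h(v_i),h(v_j))$ over homomorphisms $h:T_{ij}\to K$. These relations are nonempty, and $R_{il}=R_{ij}\circ R_{jl}$ for $i<j<l$.

If $m$ is large enough in terms of $K$, Ramsey's theorem gives $i<j<l$ with $R_{ij}=R_{jl}=R_{il}$. Then $v_i$ and $v_j$ have the same label, and $R_{ij}$ equals all its powers. Rings of $T_{ij}$ are acyclic, because their only undirected cycle has a turn. So the conclusion of Lemma 3 holds for $R_{ij}$ itself.

By minimality, $T_j$ and $(T-T_i)\cup\{v_i\}$ have homomorphisms $\alpha$ and $\beta$ to $K$. Both are defined on $T_{ij}$, so $(\alpha(v_i),\beta(v_j))\in R_{ij}$. Use $\alpha$ on $T_i$, a witness of this pair on $T_{ij}$, and $\beta$ elsewhere. This maps $T$ to $K$, a contradiction. Thus $m$ is bounded. The two kinds of turns alternate, so their total number is bounded too.

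*Step 3: Consistency checking needs only $r+2$ sweeps.*

Give each node of $G$ the list of all nodes of $K$ with its label. A forward sweep deletes $a$ from a list if the updated list of some parent contains no in-neighbour of $a$. A backward sweep is symmetric. Perform $r+2$ alternating sweeps. The values of a homomorphism are never deleted.

If there is no homomorphism, take a tree $T$ from Step 1 and root it anywhere. Let $e$ join $x$ to a node $y$ farther from the root. Define $s(e)$ as the first sweep that passes information from $y$ to $x$ and is no earlier than $s(e')$ for every edge $e'$ below $y$. Going up the tree, this number increases only at a turn, and then by one. Hence $s(e)\le r+2$.

By induction, after sweep $s(e)$ every value in the list of the image of $x$ extends to a homomorphism on $e$ and the subtree below $y$. The list of the image of the root therefore becomes empty. So $G\to K$ exactly when no final list is empty. □

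Finitely many such procedures can run in parallel, with tuples of lists as states. By Lemmas 2 and 4, every feature of finite width is a sweep feature.

### 4.5 Infinite Width Gives Large Rank

Large width concerns edges inside a frame. For a lower bound we need a small test that can be repeated many times over one frame. The next lemma transfers a false test from a frame node to a private node.

**Lemma 5** *Let $\sigma$ be live, let $c\in C\subseteq F$, and let $\psi$ be a false test in which the nodes of $C-\{c\}$ are isolated. Let $\theta$ be an increasing bijection of $\mathbb R$ that fixes the times of $F-C$, and let $t$ be the time of $c$. Then some live extension has a new node $c'$, with the label of $c$ and time $\theta(t)$, and a set $P$ of neighbours of $c'$ such that:*

*(i) $P$ contains every neighbour of $c$ in $F-C$.*

*(ii) The test $\psi^P$ is false. It is obtained from $\psi$ by transferring the edges of $c$ to a new private node with the same label, and joining that node to $P$ as $c'$ is joined.*

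*Proof.* For $\mathcal X\subseteq\mathcal N$, let $\gamma_{\mathcal X}$ be $\Pi_{\mathcal X}$ with the nodes of $C$ made private. It is a test over $F-C$, and hence also over $F$. Extend $\sigma$ to a live $\sigma'$ that decides all these tests. Let $\rho$ be the scenario over $F-C$ containing only the new declarations. Expanding (4) and applying (R3),

$$0\ne\mu(\sigma')=\sum_{\mathcal X}(-1)^{|\mathcal X|}\mu(\rho;\gamma_{\mathcal X})=\mu(\rho)\sum_{\mathcal X}(-1)^{|\mathcal X|}[\gamma_{\mathcal X}].$$

So $[\gamma_{\mathcal X}]\ne[\gamma_{\mathcal X\cup\{\psi\}}]$ for some $\mathcal X$ not containing $\psi$. By (R2), the first test is true and the second is false.

Open $\gamma_{\mathcal X}$, using admissible times of $\Pi_{\mathcal X}$ transformed by $\theta$. Let $c'$ be the copy of $c$, and let $P$ be its neighbour set in the opened copy. This gives (i).

Now decide $\psi^P$. The false test $\gamma_{\mathcal X\cup\{\psi\}}$ maps to the product of $\psi^P$ and the opened copy, with $c$ sent to the new private node of $\psi^P$. Hence (R2) gives (ii). □

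Given two times $t_1<t_2$ and two labels, let $\varphi(I;O,I',O')$ be the test with a private node $u$ at time $t_1$, a private node $v$ at time $t_2$, and edges

$$u\to v,\qquad I\to v\to O,\qquad I'\to u\to O'.$$

The sets $I,O,I',O'$ range over the subsets of the frame permitted by the times. If a scenario decides all these tests, let $\Theta$ be the matrix of their truth values, with rows $I$ and columns $(O,I',O')$.

**Lemma 6** *If $f$ has infinite width, then for every $k$ some live scenario has a matrix $\Theta$ of rank at least $k$.*

*Proof.* Fix $k$. We call a matrix constructed below *large* if its rank can be made arbitrarily large by starting from a scenario with enough distinct neighbourhoods.

A 0–1 matrix of rank $r$ has between $r$ and $2^r$ distinct rows, and likewise columns. Splitting the rows or columns of a large matrix into boundedly many groups leaves one group large. We also use the following observation and its version for columns.

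(†) Suppose that for each zero entry $(i,j)$ of a large 0–1 matrix we have a new 0–1 row that dominates row $i$ and is zero at $j$. Then the new rows form a large matrix, because every old row is the entrywise product of a set of new rows.

We decide further tests by (R1) whenever needed. Start with many distinct neighbourhoods at one time and label. Split the other nodes by label and by whether they are earlier or later. This gives sets $A,A'$, each with one label, whose matrix of true edges is large, and a time $t_0$ later than all of $A$ and earlier than all of $A'$. Fix $t_1<t_0<t_2$.

*Step 1: Move $A$ to time $t_1$.* For each false edge $a\to b$ from $A$ to $A'$ in turn, apply Lemma 5 to that edge. Take $c=a$, let $C$ contain all current frame nodes earlier than $t_0$, and let $\theta$ fix $[t_0,\infty)$ and move the time of $a$ to $t_1$. The new node has all the true edges of $a$ into $A'$. Its edge to $b$ is false by (ii) and (R2). By (†), we may replace $A$ by the new nodes.

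*Step 2: Make the heads private.* For each false edge $a\to b$, apply Lemma 5 symmetrically, with $c=b$ moved to time $t_2$. Write $\langle P\rangle$ for the test with one private node, at time $t_2$ and with the label of $A'$, joined to $P$. For the set $P$ obtained, $\langle P\cup\{a\}\rangle$ is false. If $\tilde a\in A$ and $\tilde a\to b$ is true, then $\tilde a\in P$ and $\langle P\cup\{\tilde a\}\rangle$ is true. By (†), the matrix $[\langle P\cup\{a\}\rangle]$, indexed by these sets $P$ and by $a\in A$, is large.

Split each $P$ into its earlier part $I$ and its later part $O$. Give $u$ and $v$ the labels of $A$ and $A'$. Since $u$ can fold onto $a$,

$$[\langle P\cup\{a\}\rangle]=\Theta(I\cup\{a\};O,\emptyset,\emptyset).$$

If $\Theta$ already has rank at least $k$, we are done. Otherwise it has at most $2^k$ distinct columns. Group the sets $P$ by the column indexed by $(O,\emptyset,\emptyset)$, keep a large group, and use one of its sets $O$ throughout. The matrix

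$$S(I,a)=[\langle I\cup\{a\}\cup O\rangle]$$

is then large. Delete its zero rows. By (R2), $S(I,a)=0$ now implies $a\notin I$.

*Step 3: Make the tails private.* For each entry $S(I,a)=1$, open its test, creating a node $b_{I,a}$ at time $t_2$. Then for each zero entry $(I,a)$, apply Lemma 5 to its test, with $C=\{a\}$ and $\theta$ the identity. Split the resulting set $P$ into $I'$ and $O'$ at time $t_1$. Because $a\notin I$, part (ii) says that $\Theta(I;O,I',O')=0$.

If $S(\tilde I,a)=1$, then $b_{\tilde I,a}\in P$ by (i). Sending $u$ to $c'$ and $v$ to $b_{\tilde I,a}$ shows that $\Theta(\tilde I;O,I',O')=1$. By (†), the final matrix $\Theta$ is large. □

### 4.6 The Dichotomy

We can now combine the two cases.

**Theorem 1** *For every pattern feature $f$, the following are equivalent.*

*(a) $f$ is a sweep feature.*

*(b) There is a constant $c$ such that every query on $n\ge1$ nodes has a DP of size at most $c^n$.*

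*(c) Statement (b) holds for the order-modular version.*

*When they hold, the exact posterior mean of $f$ can be computed with $2^{O(n)}$ arithmetic operations.*

*Proof.* Lemma 1 gives the consequences of (a). Suppose that (a) fails. By Section 4.4, the width is infinite. Fix $k$ and take the scenario of Lemma 6.

Write a column index of $\Theta$ as $(\alpha,\beta)$. Here $\alpha$ consists of $I'$ and the part of $O'$ with time at most $t_2$, while $\beta$ consists of $O$ and the rest of $O'$. Regard $\Theta$ as an array indexed by $(\alpha,I,\beta)$. Its slices with $I$ fixed lie in the tensor product of the spans of its $\alpha$-fibres and its $\beta$-fibres. Therefore one of the two matrices, $\alpha$ against $(I,\beta)$ or $(\alpha,I)$ against $\beta$, has rank at least $\sqrt k$. Call it $\Theta'$.

For $\mathcal X\subseteq\mathcal N$, fix admissible times in $\Pi_{\mathcal X}$. Attach $m$ tests of the form $\varphi$, with private nodes $u_i,v_i$ and independently varying sets $I,O,I',O'$. Let $S$ contain the nodes with time at most $t_2$, omitting the $v_i$ in the first of the two cases. No edge enters $S$ from outside.

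Let $M_{\mathcal X}$ be the matrix of values of $f$ on these DAGs. Its rows specify the varying edges with heads in $S$, and its columns specify the other varying edges. By (R3),

$$\sum_{\mathcal X}(-1)^{|\mathcal X|}M_{\mathcal X}=\mu(\sigma)\,(\Theta')^{\otimes m}.$$

Hence some $M_{\mathcal X}$ has rank at least $k^{m/2}2^{-|\mathcal N|}$.

Add one blocked node $z$ as a child of every node in $S$ and a parent of every other node. For each row and column, use the 0–1 score tables that allow only the corresponding DAG. Then $Z_f$ is the corresponding entry of $M_{\mathcal X}$.

Expand the output of any DP as a sum over chains of terms (2). A chain contributes only if all its sets are closed under taking parents. Each such set is contained in $S$ or contains $S\cup\{z\}$. A contributing chain thus has exactly one term that crosses from the first kind to the second. The sum of all chains through a given crossing term is a function of the row times a function of the column. So the size of the DP is at least the rank of $M_{\mathcal X}$.

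The query has $n=2m+O_k(1)$ nodes, so the size is $\Omega_k(k^{n/4})$ for infinitely many $n$. Since $k$ is arbitrary, (b) fails.

Finally, the number of topological orders is the product of the numbers for the parts before and after $z$. It rescales the rows and columns by positive factors and leaves the rank unchanged. So (c) fails as well. □

### 4.7 Arbitrary Algorithms

For algorithms outside the form (2) we give a reduction. In the *row–column problem* $\mathrm{RC}(k)$, we must decide whether a $k\times k$ array can be filled with $\ell$-bit strings, given a list of permitted contents for each row and each column. The array has $N=k^2\ell$ bits.

**Theorem 2** *Let $f$ be a pattern feature that is not a sweep feature. Suppose that some algorithm computes its structure-modular posterior mean in time $2^{O(n)}$ times a polynomial in the bit length of the scores. Then there is a constant $c$ such that, for every power of two $k\ge2$, $\mathrm{RC}(k)$ can be solved in time $O_k(2^{cN/\log k})$.*

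*Proof.* Together with (3), the algorithm computes $Z_f$ for positive tables. Adding a common large number to all scores and interpolating extends this to signed tables.

*Encoding the array.* After padding, read each cell as a string over $\mathbb Z_k$. For each $d\in\mathbb Z_k$ and each position in the strings, form a *bundle* of the $k$ symbols $a_j$ at that position in the cells $(j,j+d)$. Give each bundle $k$ tokens numbered by $\mathbb Z_k$, and put $d_e=d$ for each of its tokens $e$. There are $m=N/\log_2k+O_k(1)$ tokens.

Choose a shift $s\in\mathbb Z_k^k$ for each bundle. If $j\mapsto a_j+s_j$ is bijective in every bundle, encode the array by setting $x_e=j$ for the token $e$ numbered $a_j+s_j$. The constraints become

$$\{e:x_e=j\}\in\mathcal L_j,\qquad\{e:x_e+d_e=j\}\in\mathcal R_j\qquad(j\in\mathbb Z_k).\tag{8}$$

Here $\mathcal L_j$ and $\mathcal R_j$ contain the sets with one token per bundle that decode to a permitted row $j$ or column $j$. Every solution of (8) decodes to a valid array.

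A random shift makes a given bundle bijective with probability $k!/k^k\ge\exp(-k)$. By a union bound, some fixed family of $8^k$ shifts serves all $k^k$ possible bundles. Trying all combinations costs a factor $8^m$. It therefore suffices to count the solutions of (8) in time $O_k(C^m)$, with $C$ independent of $k$.

*Counting by the feature.* Take the scenario of Lemma 6 and $k$ independent rows $I_x$ of $\Theta$, indexed by $x\in\mathbb Z_k$. Their Gram matrix $\Gamma$ is invertible. For each $\mathcal X\subseteq\mathcal N$, add to $\Pi_{\mathcal X}$ two pairs $u_e\to v_e$ and $\tilde u_e\to\tilde v_e$ per token, with the times and labels of $u,v$. These edges and those of $\Pi_{\mathcal X}$ are compulsory. Each added node *announces* a value. The following choices are allowed, with score 1 unless stated otherwise.

- Each of $u_e,\tilde u_e$ announces a set $I'$ and takes it as its parents.
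- The node $v_e$ announces $x_e$ and adds the parents $I_{x_e}$.
- The node $\tilde v_e$ announces $y_e$ and adds any $I_i$, with score $(\Gamma^{-1})_{i,\,y_e-d_e}$.
- A frame node adds any union of pairs $\{u_e,\tilde u_e\}$ and $\{v_e,\tilde v_e\}$ that are earlier than it.

Suppose that, for each value, we can impose an arbitrary condition on the set of nodes announcing it. Require that $u_e$ and $\tilde u_e$ agree, that $\{e:x_e=j\}\in\mathcal L_j$, and that $\{e:y_e=j\}\in\mathcal R_j$. Sum $Z_f$ over $\mathcal X$ with signs $(-1)^{|\mathcal X|}$. By (R3), token $e$ contributes the factor

$$\sum_i\sum_{O,I',O'}\Theta(I_{x_e};O,I',O')\,\Theta(I_i;O,I',O')\,(\Gamma^{-1})_{i,\,y_e-d_e}=[y_e=x_e+d_e].$$

The total is $\mu(\sigma)$ times the number of solutions of (8).

*Imposing the conditions.* For each of the times $t_1,t_2$, number the values announced at that time $1,\dots,p$, and add a path $c_0\to\dots\to c_p$ of blocked nodes. A node announces $j$ by taking the extra parent $c_{j-1}$, with an extra factor $\zeta^j$. For $j\ge1$, the node $c_j$ adds as parents any set $Y_j$ of announcing nodes at that time that satisfies the condition for $j$. Its score is $(\xi\zeta^{-j})^{|Y_j|}$.

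Edges between labelled nodes increase time. The graph is therefore acyclic exactly when every member of each $Y_j$ announces at most $j$. Inclusion–exclusion over the $2^{4m}$ sets of announcing nodes keeps only the terms in which the sets $Y_j$ of the two paths cover all these nodes. The coefficient of $\xi^{4m}$ keeps the covers that are partitions. The coefficient of $\zeta^0$ then forces every member of $Y_j$ to announce exactly $j$.

These coefficients can be interpolated from polynomially many evaluations, with scores of polynomial bit length. Each query has $4m+O_k(1)$ nodes, so the total time is $O_k(C^m)$ as required. □

We know of no algorithm that achieves this bound for $\mathrm{RC}(k)$. If none exists, the structure-modular dichotomy holds for all algorithms. This premise is unproved, and we have not derived it from a standard hypothesis.

## 5 APPLICATIONS

### 5.1 Network Motifs

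**Corollary 1** *The occurrence of a fixed pattern $M$ has DPs of size $2^{O(n)}$ if and only if $M$ has homomorphisms to and from a DAG whose skeleton is a forest.*

*Proof.* For a forest, root each tree and process its edges from the leaves upward. One sweep per edge marks the nodes of $G$ at which the corresponding branch can be placed.

Conversely, sweeps give each node of a 2-lift the state of its projection. If the occurrence of $M$ is a sweep feature, then $M$ occurs in all its iterated 2-lifts. In a lift of girth above $|M|$, its image is a forest, and this forest maps back to $M$. □

The feed-forward loop, with edges $a\to v\to b$ and $a\to b$, is therefore on the hard side. Here a much stronger bound follows from the Satisfiability Hypothesis of Stearns and Hunt (1990); see also MIT Hardness Group et al. (2026). It states that CNF satisfiability for inputs of length $L$ cannot be decided in time $O(2^{L^{1-\varepsilon}})$ for any $\varepsilon>0$.

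**Proposition 1** *Under the Satisfiability Hypothesis, no algorithm computes the posterior probability of a feed-forward loop in time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$, even with 0–1 scores.*

*Proof.* Convert the input to $O(L)$ clauses, each on at most three distinct variables, with each variable occurring at most three times. Greedily divide the clauses into $O(\sqrt L)$ groups of size $O(\sqrt L)$, with no variable repeated within a group. Greedily divide the variables into $O(\sqrt L)$ groups, so that each clause group and each variable group share at most one occurrence.

Create a node $v_i$ for each clause group and nodes $a_j,b_j$ for each variable group. The nodes $a_j$ have no parents. The node $v_i$ selects one literal from each of its clauses and takes the corresponding $a_j$ as parents. The node $b_j$ selects an assignment to its variables. Its parents are $a_j$ and those $v_i$ whose shared literal it falsifies. Give these parent sets score 1 and all others score 0.

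A feed-forward loop occurs exactly when a selected literal is false. So its posterior is below 1 exactly when the formula is satisfiable. There are $n=O(\sqrt L)$ nodes, and the tables take time $2^{O(n)}$ to write. □

### 5.2 Pathways and Walks

A *walk pattern* is a labelled oriented path that begins at a node labelled "source", ends at a node labelled "target", and has no other node with either label. We read it as a word of labels and edge directions. For any set $\mathcal W$ of walk patterns, let $f_{\mathcal W}$ indicate that some member occurs. Let $\overline{\mathcal W}\supseteq\mathcal W$ be the set of walk patterns on which $f_{\mathcal W}=1$. It defines the same feature.

**Corollary 2** *If $\mathcal W$ is a regular language with a bounded number of turns, then $f_{\mathcal W}$ has DPs of size $2^{O(n)}$. Conversely, if it has such DPs, then $\overline{\mathcal W}$ is regular and has a bounded number of turns.*

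*Proof.* For the first claim, let each node collect the automaton states reached by walks from sources. With at most $r$ turns, $r+2$ alternating sweeps find every accepted walk.

Conversely, suppose that $r$ sweeps determine the feature. A finite automaton reading a walk pattern can guess the states in all sweeps, check the local equations, and collect the final states. So $\overline{\mathcal W}$ is regular.

On a path, the final state of a node depends only on nodes joined to it by subpaths with fewer than $r$ turns. Suppose that $w\in\overline{\mathcal W}$, with ends $s,t$, has more than $2r$ turns. Then no node depends on both ends. The disjoint unions $w\sqcup(w-s-t)$ and $(w-s)\sqcup(w-t)$ therefore have the same set of final states. But the feature is 1 on the first and 0 on the second. □

Thus a common cause, or a pathway with an even number of inhibitory nodes, has single-exponential DPs. A pathway with more activating than inhibitory nodes does not, because that condition is not regular. Connectivity in the skeleton of $G[U]$ does not, because it allows arbitrarily many turns.

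A sweep feature also takes only finitely many values. Hence the posterior mean length of a shortest directed path from sources to targets, taken as 0 when there is none, has no single-exponential DP, although the existence of such a path has one.

## 6 SUMMARY

We have characterized the pattern features whose exact posteriors admit single-exponential DPs over ancestral sets. They are the features determined by finitely many finite-state sweeps. The class is the same for the order-modular prior and for structure-modular priors such as the uniform one, so respecting Markov equivalence does not shrink it.

The general algorithm has a large base and does not improve the specialized algorithms for ancestor relations. The lower bounds are worst-case statements that use arbitrary score tables, unbounded indegree and blocked nodes, and the general bound is unconditional only for DPs of the form (2). A classification under a fixed indegree bound, or for features that count patterns, remains open.
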